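\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ts}{\theta^\star}

\title{Optimal Concentration Exponents in Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic approximation algorithms whose expected progress is proportional to the step size $\alpha_t=a/(u+t)^\gamma$. Law, Walton and Yang showed that, on a bounded domain, the error exceeds $z$ with probability at most $Ie^{-Jz/\alpha_t}$ for some $J>0$. We determine the best exponent $J$ under their hypotheses. For $0<\gamma<1$ it is the Cram\'er--Lundberg exponent of an explicit random walk. It is attained for $\gamma\le1/2$ and, under Cram\'er's condition, only then. For $\gamma=1$ it depends on the size of the domain, and we obtain it from the exact worst-case large deviation rate. We also find a necessary and sufficient condition for exponential concentration on unbounded domains, with the best exponent. Finally, the $O(\alpha_t)$ bound on the mean error holds for all such algorithms if and only if the variable dominating the noise has a second moment.
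\end{abstract}

\section{Introduction}

We study stochastic approximation near a sharp optimum, where the drift towards the optimum does not vanish. The main theorem of Law, Walton and Yang \cite[Theorem 1]{LWY} concerns this situation. Under a drift condition and a sub-exponential bound on the increments, it states that on a bounded domain
\begin{equation}\label{eq:LWY}
\Prob\big(f(\bm x_{t+1})-f(\bm x^\star)\ge z\big)\le Ie^{-Jz/\alpha_t}
\qquad\text{and}\qquad
\E\big[f(\bm x_{t+1})-f(\bm x^\star)\big]=O(\alpha_t).
\end{equation}
Those authors suggest that optimality in this regime should be described by exponents, and they leave that theory open. Their exponent comes from a Taylor estimate and has no matching lower bound.

Here we put both parts of \eqref{eq:LWY} in optimal form. We compute the best $J$ for each of their decreasing learning rates, decide when the domain may be unbounded, and find the weakest moment condition for the second part. One algorithm gives all the converse statements: projected gradient descent on an interval, driven by a particular noise distribution.

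We first review related work.

\smallskip
\noindent\textit{Drift Conditions and Queueing Bounds.}
For a reflected random walk with independent, identically distributed steps, Kingman \cite{Kingman} proved a tail bound at the Cram\'er--Lundberg exponent. Hajek \cite{Hajek} treated adapted processes with negative drift, and \cite{LWY} extends his argument to decreasing steps. That argument needs an exponential Lyapunov function that contracts strictly, and its constant diverges as the contraction disappears. Liang, Tang and Xu \cite{LTX} recently used it to find the peak size of queueing networks up to universal constants. Pemantle and Rosenthal \cite{PR} assume only that the increments have bounded conditional moments of order $m+1>2$, and bound the moments of order below $m$. Under the stochastic domination assumed in \cite{LWY} we reach the order $m$. As in \cite{PR}, we split a path at its last visit to the region without drift.

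\smallskip
\noindent\textit{Comparison with Independent Sums.}
Bentkus \cite{Bentkus} and Pinelis \cite{Pinelis} compare martingales with extremal independent sums, using truncated powers as test functions. We borrow this idea. Combined with Kingman's martingale, it lets us work at the critical exponent.

\smallskip
\noindent\textit{Concentration and Large Deviations in Stochastic Approximation.}
The concentration bounds of \cite{CMZ,AMZ} concern a drift that vanishes at the solution, so that the error has order $\sqrt{\alpha_t}$. Large deviation principles for specified recursions are proved in \cite{DK,HLNW}, and van Parys \cite{vP} finds the best failure exponent at a fixed accuracy in nonsmooth convex optimization. Our lower bounds use the standard change of measure from that theory. Our upper bounds hold at all times and levels, for every adapted process satisfying the drift condition. For this class we know of no earlier improvement on \eqref{eq:LWY}.

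\subsection{Organization}
Section \ref{sec:setting} fixes notation. Section \ref{sec:main} gives some intuition and states the results, beginning with the main theorem. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:examples} compares the exponents with those of \cite{LWY} in two examples.

\section{Problem setting and notation}\label{sec:setting}

\noindent\textit{Basic Notation.}
We write $x_+=\max\{x,0\}$ and $\E[V;A]=\E[V\mathbb I_A]$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the parameters in the hypotheses.

\smallskip
\noindent\textit{Optimization Notation.}
The function $f:\mathcal X\to\mathbb R$ has a minimizer $\bm x^\star$, and $f-f(\bm x^\star)\le F$ on $\mathcal X$. We allow $F\in(0,\infty]$. The setting of \cite[Theorem 1]{LWY} is $F<\infty$.

\smallskip
\noindent\textit{Stochastic Iterations.}
An algorithm is a sequence $\bm x_t\in\mathcal X$ adapted to a filtration $(\mathcal F_t)$. The learning rate is $\alpha_t=a/(u+t)^\gamma$ with $a,u>0$ and $\gamma\in[0,1]$. We put
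\[
X_t=f(\bm x_t)-f(\bm x^\star),\qquad \xi_t=(X_{t+1}-X_t)/\alpha_t,\qquad T=u+t .
\]
When $F=\infty$, we take $X_0$ to be deterministic and count it among the parameters.

\section{Main Results}\label{sec:main}

\subsection{Informal description of the results}

Given the size of its increments and its drift, a process is most likely to travel far if its large steps go up and its small steps go down. This describes an extremal increment $W$. A random walk with steps $W$ reaches the level $y$ with probability roughly $e^{-\ts y}$, where $\E e^{\ts W}=1$, and it takes order $y$ steps to do so.

Over the $y$ iterations before time $t$, the learning rate exceeds $\alpha_t$ by a relative amount of order $y/t$. This changes the exponent by order $y^2/t$. On a bounded domain $y\le F/\alpha_t=O(t^\gamma)$. The correction is therefore bounded for $\gamma\le1/2$, of lower order for $\gamma<1$, and of leading order for $\gamma=1$. In the last case a second mechanism appears: the iterates may stay near the level $F$ for so long that the remaining steps cannot bring them back.

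\subsection{The Optimal Exponential Bound}

Our hypotheses are those of \cite{LWY}. We write $\mu$ for their $2\kappa$ and split their moment condition in two.

\begin{assumption}[Drift Condition]
There are $\mu,B>0$ such that
\begin{equation}\tag{C1}\label{C1}
\E[\xi_t\mid\mathcal F_t]\le-\mu\quad\text{whenever } X_t\ge\alpha_tB .
\end{equation}
\end{assumption}

\begin{assumption}[Moment Conditions]
There is an integrable random variable $Y\ge0$ such that
\begin{gather}
\Prob(|\xi_t|>y\mid\mathcal F_t)\le\Prob(Y>y)\quad\text{for all } t,y\ge0, \tag{C2}\label{C2}\\
\E e^{\lambda Y}<\infty\quad\text{for some }\lambda>0. \tag{C3}\label{C3}
\end{gather}
\end{assumption}

We assume $\mu<\E Y$, since otherwise no upward step is possible from above $\alpha_tB$. We call $J>0$ \emph{admissible} if there is a constant $I$ such that every algorithm satisfying \eqref{C1} and \eqref{C2} obeys
\begin{equation}\label{eq:adm}
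\Prob(X_t\ge z)\le Ie^{-Jz/\alpha_t}\qquad\text{for all } t,z\ge0 .
\end{equation}
For $F<\infty$ this is equivalent to the tail bound in \eqref{eq:LWY}, because $1/\alpha_{t+1}-1/\alpha_t$ is bounded.

Let $Q$ be the quantile function of $Y$ and let $U$ be uniform on $(0,1)$. Define
\[
W=\begin{cases}-Q(U),&U\le q,\\ \phantom{-}Q(U),&U>q,\end{cases}
\]
where $q\in(0,1)$ is chosen so that $\E W=-\mu$. Put $w=Q(q)>0$. The \emph{reference algorithm} is
\begin{equation}\label{eq:ref}
X^\circ_0=0,\qquad X^\circ_{t+1}=\min\{F,(X^\circ_t+\alpha_tW_t)_+\},
\end{equation}
where the $W_t$ are independent copies of $W$. This is projected stochastic gradient descent for a linear objective on $[0,F]$. Since $|W|$ is distributed as $Y$ and $W\ge-w$, it satisfies \eqref{C1} and \eqref{C2} with $f(x)=x$ whenever $B\ge w$.

Under \eqref{C3}, define
\[
\Lambda(\theta)=\log\E e^{\theta W},\qquad \ts=\max\{\theta\ge0:\Lambda(\theta)\le0\}\in(0,\infty).
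\]
The function $\Lambda$ is continuous and strictly convex on $[0,\ts]$. Let $\theta_0\in(0,\ts]$ be its minimizer and let $h_0=-\Lambda(\theta_0)>0$. We say that \emph{Cram\'er's condition} holds if $\Lambda$ is finite at some point beyond $\ts$. This is the case for bounded or sub-Gaussian $Y$.

The case $\gamma=1$ needs one more definition. For $0<h\le h_0$, write $\{\Lambda\le-h\}=[\theta_-(h),\theta_+(h)]$ and set
\begin{equation}\label{eq:zpm}
z_+(h)=a\int_0^h\frac{dv}{\theta_+(v)},\qquad
z_-(h)=F-a\int_h^{h_0}\frac{dv}{\theta_-(v)},\qquad
\bar z=\max\{z_+,z_-\}.
\end{equation}
Convexity gives $\theta_-(v)\le v\theta_0/h_0$, so $z_-(0+)=-\infty$. Hence $\bar z$ is continuous and strictly increasing, with $\bar z(0+)=0$ and $\bar z(h_0)\ge F$. Let $R$ be its inverse on $(0,F]$, and put
\[
J_1=a\inf_{0<z\le F}R(z)/z .
\]
As $z\downarrow0$ we have $aR(z)/z\to\ts$, so $0<J_1\le\ts$.

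Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{C1}--\eqref{C3}, $F<\infty$ and $\gamma\in(0,1]$. Then
\begin{equation}\label{eq:master}
\Prob(X_t\ge\alpha_ty)\le C\exp\Big(-\ts y+\frac{Cy^2}{u+t}\Big)\qquad\text{for all } t,y\ge0 .
\end{equation}
Moreover:
\begin{enumerate}
\item[a)] If $\gamma\le1/2$, then $\ts$ is admissible.
\item[b)] If $1/2<\gamma<1$, then every $J<\ts$ is admissible.
\item[c)] If $\gamma=1$, then every $J<J_1$ is admissible.
\end{enumerate}
For $B\ge w$ these exponents are best possible. The reference algorithm violates \eqref{eq:adm}, whatever the value of $I$, for $J>\ts$ in a) and b), and for $J>J_1$ in c). Under Cram\'er's condition it also does so for $J=\ts$ in b).
\end{theorem}

By the Borel--Cantelli lemma, \eqref{eq:master} also gives $\limsup_t X_t/(\alpha_t\log t)\le1/\ts$ almost surely, for every $\gamma\in(0,1]$.

\subsection{Learning Rates of Order $1/t$}

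Part c) follows from a finer statement, which gives the worst-case decay rate at every level.

\begin{theorem}\label{thm:ld}
Assume \eqref{C1}--\eqref{C3}, $F<\infty$ and $\gamma=1$. For all $t\ge0$ and $z\in(0,F]$,
\begin{equation}\label{eq:ld}
\Prob(X_t\ge z)\le C\big(1+TR(z)\big)e^{-TR(z)} .
\end{equation}
For the reference algorithm, $t^{-1}\log\Prob(X^\circ_t\ge z)\to-R(z)$ for every $z\in(0,F)$.
\end{theorem}

\begin{remark}[Choice of learning rate]\label{rem:tuning}
Under Cram\'er's condition $\theta_+(v)<\ts$ for $v>0$, so $z_+(h)>ah/\ts$ and $J_1<\ts$. The exponent per iteration is $J_1/a$, and it is at most $R(F)/F\le h_0/F$. For $a=F\theta_0/h_0$, the inequalities $\theta_-\le\theta_0\le\theta_+$ give $z_\pm(h)\le Fh/h_0$, so $J_1/a=h_0/F$. This value of $a$ is therefore optimal.
\end{remark}

\subsection{Unbounded Domains}

In \cite{LWY} the boundedness assumption is removed for constant steps. The next theorem says exactly when it can be removed in general. For $\gamma>0$ put
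\[
\Phi(J)=\int_J^\infty\Lambda(\zeta)\,\zeta^{-1-1/\gamma}\,d\zeta\in(-\infty,\infty].
\]

\begin{theorem}\label{thm:unb}
Assume \eqref{C1}--\eqref{C3} and $F=\infty$.
\begin{enumerate}
\item[a)] If $\gamma=0$, then for all $t,z\ge0$,
\begin{equation}\label{eq:K}
\Prob(X_t\ge z)\le\big(K+e^{\ts X_0/a}\big)e^{-\ts z/a},\qquad K:=\frac{e^{2+\ts B}}{2(1-q)(1-e^{-h_0/2})}.
\end{equation}
\item[b)] If $\gamma>0$ and $\Phi(1)<\infty$, then $\Phi$ has a unique zero $J_\infty$. It lies in $(0,\ts)$, and every $J<J_\infty$ is admissible.
\end{enumerate}
For $B\ge w$, no $J>\ts$ is admissible in a), no $J>J_\infty$ is admissible in b), and no exponent at all is admissible if $\gamma>0$ and $\Phi(1)=\infty$.
\end{theorem}

For $\zeta\ge0$, the difference between $\Lambda(\zeta)$ and $\log\E e^{\zeta Y}$ is bounded. Thus exponential concentration holds on unbounded domains precisely for $\gamma<1$ when $Y$ is bounded, for $\gamma<1/2$ when $Y$ is half-normal, and for $\gamma=0$ when $Y$ is exponential.

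\subsection{Moment Bounds without Exponential Moments}

The second part of \eqref{eq:LWY} does not need \eqref{C3}. It is the case $m=1$ of the next theorem.

\begin{theorem}\label{thm:mom}
Assume \eqref{C1}, \eqref{C2}, $F<\infty$ and $\gamma\in(0,1]$, and let $m\ge1$. If $\E Y^{m+1}<\infty$, then $\E X_t^m\le C\alpha_t^m$ for all $t$. If $\E Y^{m+1}=\infty$, then $\E(X^\circ_t/\alpha_t)^m\to\infty$.
\end{theorem}

\subsection{Projected Stochastic Gradient Descent}

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. Let $l$ be a continuous objective with bounded (sub)gradients $\nabla l$ and set of minimizers $\mathcal X^\star$. Projected Stochastic Gradient Descent (PSGD) is the iteration $\bm x_{t+1}=\Pi_{\mathcal X}(\bm x_t-\alpha_t\bm c_t)$, where $\Pi_{\mathcal X}$ is the Euclidean projection. We take $f$ to be the distance to $\mathcal X^\star$, bounded by $F<\infty$, and let $\bm x_t^\star$ be a point of $\mathcal X^\star$ nearest to $\bm x_t$. We assume the gradient condition of \cite{LWY} and sub-Gaussian noise:
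\begin{gather}
\nabla l(\bm x_t)^\top(\bm x_t-\bm x_t^\star)\ge\kappa\|\bm x_t-\bm x_t^\star\|,\tag{D1}\label{D1}\\
\E\big[e^{\bm v^\top(\bm c_t-\nabla l(\bm x_t))}\mid\mathcal F_t\big]\le e^{\sigma^2\|\bm v\|^2/2}\quad\text{for all }\bm v\in\mathbb R^d.\tag{D2}\label{D2}
\end{gather}

\begin{theorem}\label{thm:psgd}
Assume \eqref{D1} and \eqref{D2}. If $0<\gamma<1$, then PSGD satisfies \eqref{eq:adm} for every $J<2\kappa/\sigma^2$. If $\gamma=1$, it does so for every $J<J_1$, where $J_1$ is computed from $\Lambda(\theta)=-\kappa\theta+\sigma^2\theta^2/2$. Neither threshold can be increased.
\end{theorem}

The dimension and the bound on $\nabla l$ affect only the constant $I$.

\section{Proofs}\label{sec:proofs}

Throughout, $S_{s,t}=\sum_{k=s}^{t-1}\alpha_kW_k$. For a fixed $t$ we use the events
\[
A_k=\{X_k\ge\alpha_kB\},\qquad A_{s,t}=\bigcap_{k=s}^{t-1}A_k,\qquad L_s=A_s^c\cap A_{s+1,t}.
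\]
On $L_s$, the last time before $t$ without guaranteed drift is $s$. For each $s_0\le t$, the events $A_{s_0,t},L_{s_0},\dots,L_{t-1}$ partition the sample space. We also use the convexity bound
\begin{equation}\label{eq:chord}
\Lambda(\theta)\le-h_0\theta/\theta_0\qquad(0\le\theta\le\theta_0).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

The main step is a bound at the exponent $\ts$ whose constant does not depend on the length of the time window.

\begin{proposition}\label{prop:crit}
Assume \eqref{C1}--\eqref{C3}. If $s_0\le t$ and $\alpha_t\ge\alpha_{s_0}/2$, then, with $K$ as in \eqref{eq:K},
\[
\Prob(X_t\ge z,\ A_{s_0,t}^c)\le Ke^{-\ts z/\alpha_{s_0}} .
\]
\end{proposition}

The proposition rests on Lemma \ref{lem:ext}, which shows that $W$ is extremal. Lemmas \ref{lem:tilt} and \ref{lem:long} then control the remaining event $A_{s_0,t}$, and Lemma \ref{lem:ref} supplies the lower bounds. Part c) of the theorem is proved in Section \ref{sec:ld}.

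\subsubsection{Proof of Proposition \ref{prop:crit}}

Let $\mathcal G$ be the class of nonnegative $C^1$ functions on $\mathbb R$ whose derivative is nonnegative, nondecreasing and convex. It contains $e^{\theta x}$ for $\theta\ge0$, and $(x-b)_+^2$ for every $b$. Put $D=1/(1-q)$.

\begin{lemma}\label{lem:ext}
Let $g\in\mathcal G$ and let $|\xi|$ be stochastically dominated by $Y$. Then $\E g(\xi)\le D\,\E g(W)$. If also $\E\xi\le-\mu$, then $\E g(\xi)\le\E g(W)$.
\end{lemma}

\begin{proof}
The function $g\circ Q$ is nonnegative and nondecreasing, so
\[
\E g(\xi)\le\int_0^1g(Q(v))\,dv\le D\int_q^1g(Q(v))\,dv\le D\,\E g(W).
\]
For the second claim, couple $\xi$ and $U$ so that $|\xi|\le Q(U)$. The chord slope
\[
\beta(y)=\frac{g(y)-g(-y)}{2y}=\frac12\int_0^1\big(g'(yv)+g'(-yv)\big)\,dv
\]
is nonnegative, and it is nondecreasing in $y>0$ because $g'$ is convex. Let $\tilde g(x)=g(x)-\beta(w)x$. This function is convex, and $\tilde g(y)-\tilde g(-y)=2y(\beta(y)-\beta(w))$. Its maximum over $[-y,y]$ is therefore attained at $y$ if $y\ge w$, and at $-y$ if $y\le w$. Taking $y=Q(U)$ gives $\tilde g(\xi)\le\tilde g(W)$ almost surely. Hence $\E g(\xi)\le\E g(W)+\beta(w)(\E\xi+\mu)\le\E g(W)$.
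\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
Let $\eta=\ts/\alpha_{s_0}$ and $g(x)=(1+\eta(x-z)/2)_+^2$, so that $g\ge1$ on $[z,\infty)$. Put $g_k(x)=\E g(x+S_{k,t})$. Each function $x\mapsto g_{k+1}(b+\alpha_kx)$ belongs to $\mathcal G$. By Lemma \ref{lem:ext}, $\E[g_{k+1}(X_{k+1})\mid\mathcal F_k]$ is at most $g_k(X_k)$ on $A_k$, and at most $Dg_k(\alpha_kB)$ on $A_k^c$. Conditioning successively on $\mathcal F_{t-1},\dots,\mathcal F_s$ gives $\E[g(X_t);L_s]\le Dg_s(\alpha_sB)$. Thus
\begin{equation}\label{eq:compare}
\Prob(X_t\ge z,\ A_{s_0,t}^c)\le D\sum_{n=1}^N\E g(\alpha_{s_0}B+V_n),\qquad V_n:=S_{t-n,t},\quad N:=t-s_0 .
\end{equation}

The time-reversed walk $(V_n)$ has independent increments. We claim that, for every real $x$,
\begin{equation}\label{eq:renewal}
\sum_{n=1}^N\Prob(V_n>x)\le\frac{e^{-\eta x}}{1-e^{-h_0/2}} .
\end{equation}
Let $\tau$ be the first $n\ge1$ with $V_n>x$, and let $\eta'=\theta_0/\alpha_{s_0}\le\eta$. For $s_0\le k<t$ we have $\eta'\alpha_k\in[\theta_0/2,\theta_0]$, so $\Lambda(\eta'\alpha_k)\le-h_0/2$ by \eqref{eq:chord}. Conditioning at time $\tau$, we obtain
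\[
\sum_{n=1}^N\Prob(V_n>x)\le\E\Big[\sum_{n=\tau}^Ne^{\eta'(V_n-x)};\tau\le N\Big]\le\frac{\E[e^{\eta'(V_\tau-x)};\tau\le N]}{1-e^{-h_0/2}} .
\]
Since $V_\tau>x$, we may replace $\eta'$ by $\eta$ on the right. The process $e^{\eta V_n}$ is a supermartingale started at $1$, because $\eta\alpha_k\le\ts$. Optional stopping gives \eqref{eq:renewal}.

Finally, $g(x)=\int_0^\infty2v\,\mathbb I[x>z+2(v-1)/\eta]\,dv$. By \eqref{eq:renewal}, the right side of \eqref{eq:compare} is at most
\[
\frac{De^{\ts B}e^{-\eta z}}{1-e^{-h_0/2}}\int_0^\infty2ve^{-2(v-1)}\,dv=Ke^{-\eta z}.\qedhere
\]
\end{proof}

\subsubsection{Proof of the upper bounds}

Applied to exponentials, Lemma \ref{lem:ext} gives, for $\theta\ge0$,
\begin{equation}\label{eq:H}
\E[e^{\theta\xi_k}\mid\mathcal F_k]\le e^{\Lambda(\theta)}\ \text{ on }A_k,\qquad
\E[e^{\theta\xi_k}\mid\mathcal F_k]\le De^{\Lambda(\theta)}\ \text{ on }A_k^c .
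\end{equation}
The next lemma allows the parameter of the exponential to increase over time, at a price proportional to $F$.

\begin{lemma}\label{lem:tilt}
Let $0\le\eta_s\le\dots\le\eta_t$ and $\Gamma=F(\eta_t-\eta_s)+\sum_{k=s}^{t-1}\Lambda(\alpha_k\eta_k)$, with the convention $\infty\cdot0=0$. Then
\[
\E[e^{\eta_tX_t};A_{s,t}]\le e^{\Gamma}\,\E e^{\eta_sX_s},\qquad
\E[e^{\eta_tX_t};L_s]\le De^{\alpha_s\eta_sB+\Gamma}.
\]
\end{lemma}

\begin{proof}
Since $X_{k+1}\le F$, we have $\eta_{k+1}X_{k+1}\le\eta_kX_k+\alpha_k\eta_k\xi_k+F(\eta_{k+1}-\eta_k)$. Apply this and \eqref{eq:H} for $k=t-1,\dots,s$. On $L_s$, use $X_s<\alpha_sB$ at the last step.
\end{proof}

Suppose that $s_0=\lfloor\delta t\rfloor$. As $t\to\infty$, the sum $\sum_{k=s_0}^{t-1}\alpha_k$ tends to $\infty$ if $\gamma<1$, and to $a\log(1/\delta)$ if $\gamma=1$. So for any $\ell>0$ there is $\delta\in(0,1/2]$ such that, for large $t$,
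\begin{equation}\label{eq:window}
\sum_{k=s_0}^{t-1}\alpha_k\ge\ell\qquad\text{and}\qquad\alpha_t\ge\delta\alpha_{s_0}/2 .
\end{equation}

\begin{lemma}\label{lem:long}
If $F<\infty$, there is $c_0>0$ such that $\Prob(A_{t-n,t})\le Ce^{-c_0n}$ for all $0\le n\le t$.
\end{lemma}

\begin{proof}
We may assume that $t$ is large. Take $\ell=2F\theta_0/h_0$ in \eqref{eq:window}, and apply Lemma \ref{lem:tilt} with the constant sequence $\eta=\theta_0/\alpha_{s_0}$. With $c=h_0\delta/4$, the bound \eqref{eq:chord} gives
\[
\Prob(A_{s_0,t})\le\exp\Big(\eta F-\frac{h_0\eta}{\theta_0}\sum_{k=s_0}^{t-1}\alpha_k\Big)\le e^{-c(t-s_0)},\qquad
\Prob(L_s)\le Ce^{-c(t-s)}\quad(s_0\le s<t).
\]
If $n\le t-s_0$, then $A_{t-n,t}$ is the union of $A_{s_0,t}$ and the events $L_s$ with $s_0\le s<t-n$, and we sum these bounds. Otherwise $A_{t-n,t}\subset A_{s_0,t}$ and $t-s_0\ge n/2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:master} and of parts a) and b)]
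We may assume $y\ge1$. Let $n=\lceil\ts y/c_0\rceil$, so that $n=O(y)$. If $n>t/2$, then $T=O(y)$, and \eqref{eq:master} is trivial for large $C$. Otherwise let $s_0=t-n$. Then $\alpha_t/\alpha_{s_0}\ge1-n/T\ge1/2$. Lemma \ref{lem:long} and Proposition \ref{prop:crit} give
\[
\Prob(X_t\ge\alpha_ty)\le Ce^{-\ts y}+Ke^{-\ts y(1-n/T)},
\]
which proves \eqref{eq:master}.

The probability vanishes unless $y\le FT^\gamma/a$. In that range $y^2/T$ is bounded if $\gamma\le1/2$, which proves a). If $\gamma<1$ and $J<\ts$, then $Cy^2/T\le(\ts-J)y$ in that range for all large $t$. For the finitely many other $t$, the level $y$ is bounded. This proves b).
\end{proof}

\subsubsection{Proof of the lower bounds}

Let $M=\sup_{n\ge0}(W_1+\dots+W_n)$ and $H_{s,t}=\{\sum_{k=s}^{t-1}\alpha_k|W_k|\le F\}$.

\begin{lemma}\label{lem:ref}
For $s\le t$,
\begin{equation}\label{eq:path}
X^\circ_t\ge S_{s,t}-\Big(\max_{s\le j\le t}S_{s,j}-F\Big)_+ .
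\end{equation}
If $\gamma>0$ or $F=\infty$, then $\liminf_t\Prob(X^\circ_t>\alpha_ty)\ge\Prob(M>y)$ for all $y\ge0$.
\end{lemma}

\begin{proof}
We have $X^\circ_s\ge0$ and $X^\circ_{k+1}\ge\min\{F,X^\circ_k+\alpha_kW_k\}$. By induction, $X^\circ_t\ge\min\{S_{s,t},F+\min_{s\le j\le t}S_{j,t}\}$, which is \eqref{eq:path}. In particular $X_t^\circ\ge\max_{s\le j\le t}S_{j,t}$ on $H_{s,t}$.

Now fix $n$, put $s=t-n$ and let $t\to\infty$. Then $\Prob(H_{s,t})\to1$, and $\max_jS_{j,t}/\alpha_t$ converges in distribution to $\max_{0\le i\le n}(W_1+\dots+W_i)$. Apply the portmanteau theorem and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of optimality in parts a) and b)]
Suppose that $X^\circ$ satisfies \eqref{eq:adm} with $J>\ts$. Lemma \ref{lem:ref} gives $\E e^{\theta M}<\infty$ for $\ts<\theta<J$. This is impossible, because $\E e^{\theta M}\ge e^{n\Lambda(\theta)}$ for every $n$, and $\Lambda(\theta)>0$.

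Now let $1/2<\gamma<1$ and assume Cram\'er's condition. Then $\Lambda(\ts)=0$ and $\Lambda'(\ts)>0$. Put $n=\lfloor\epsilon/\alpha_t\rfloor$, $s=t-n$ and $\vartheta_k=\ts\alpha_k/\alpha_t$. Let $\tilde\Prob$ have density $\prod_{k=s}^{t-1}e^{\vartheta_kW_k-\Lambda(\vartheta_k)}$ with respect to $\Prob$. Since $n=o(t)$, the $\vartheta_k$ converge uniformly to $\ts$, so $\tilde\E|W_k|$ converges uniformly to a finite constant. By Markov's inequality we can fix $\epsilon>0$ so that $\tilde\Prob(H_{s,t})\ge1/2$ for large $t$. Convexity and the inequality $\alpha_k/\alpha_t\ge1+\gamma(t-k)/T$ give $\Lambda(\vartheta_k)\ge c(t-k)/T$. Hence, for large $t$,
\[
\E e^{\ts X^\circ_t/\alpha_t}\ge\E\big[e^{\ts S_{s,t}/\alpha_t};H_{s,t}\big]
=\tilde\Prob(H_{s,t})\exp\sum_{k=s}^{t-1}\Lambda(\vartheta_k)\ge\tfrac12\exp\big(ct^{2\gamma-1}\big).
\]
If \eqref{eq:adm} held with $J=\ts$, the left side would be at most $1+I\ts F/\alpha_t=O(t^\gamma)$. This is a contradiction.
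\end{proof}

\subsection{Proof of Theorem \ref{thm:ld}}\label{sec:ld}

We rescale time by $r_k=(u+k)/T$, so that $\alpha_k=\alpha_tr_k^{-\gamma}$. For a function $g$ with total variation $\mathrm{TV}(g)$ on $[r_s,1]$,
\begin{equation}\label{eq:riemann}
\sum_{k=s}^{t-1}g(r_k)\le T\int_{r_s}^1g(r)\,dr+\mathrm{TV}(g).
\end{equation}

\begin{proof}[Proof of the upper bound]
Let $h=R(z)$ and $p=\theta_-(h)$. Note that $z\ge z_+(h)$ and $z\ge z_-(h)$. Fix $s\le t$, put $b=\ts r_s$, and define
\[
\pi(r)=\max\big\{b,\ \min\{\theta_0r,\,p\}\big\},\qquad r_s\le r\le1 .
\]
Then $\pi$ is nondecreasing with $\pi(r_s)=b$, and $\pi(r)/r$ is nonincreasing with values in $(0,\ts]$. So $\Lambda(\pi(r)/r)$ has total variation at most $2h_0$. Apply Lemma \ref{lem:tilt} with $\eta_k=T\pi(r_k)/a$, for which $\alpha_k\eta_k=\pi(r_k)/r_k$. Markov's inequality and \eqref{eq:riemann} give
\begin{equation}\label{eq:Psi}
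\Prob(X_t\ge z,\ L_s)\le Ce^{-T\Psi(b)},\qquad
\Psi(b):=\frac{\pi(1)z-(\pi(1)-b)F}{a}-\int_{b/\ts}^1\Lambda\Big(\frac{\pi(r)}r\Big)dr .
\end{equation}
For $s=0$ the same bound holds with $A_{0,t}$ in place of $L_0$, since $\eta_0X_0\le\ts F/\alpha_0$. We claim that $\Psi(b)\ge h$ for all $b\in(0,\ts]$.

For $0<x\le y\le\ts$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
G(x,y):=\int_x^y\frac{-\Lambda(\zeta)}{\zeta^2}\,d\zeta=\int_0^{h_0}\int_{[x,y]\cap[\theta_-(v),\theta_+(v)]}\frac{d\zeta}{\zeta^2}\,dv .
\end{equation}

Suppose first that $b\ge p$. Then $\pi\equiv b$ and $\Psi(b)=bz/a+bG(b,\ts)$. For $v\le h$ we have $\theta_-(v)\le p\le b$. So \eqref{eq:layer} gives
\[
G(b,\ts)\ge\int_0^h\Big(\frac1b-\frac1{\theta_+(v)}\Big)dv=\frac hb-\frac{z_+(h)}a,
\]
and hence $\Psi(b)\ge h$.

Suppose next that $b<p$. Then $\pi$ equals $b$ up to $b/\theta_0$, equals $\theta_0r$ up to $p/\theta_0$, and equals $p$ afterwards. Therefore
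\[
\Psi(b)=\frac{pz-(p-b)F}a+bG(\theta_0,\ts)+\frac{(p-b)h_0}{\theta_0}+pG(p,\theta_0).
\]
This expression is affine in $b\in[0,p]$. At $b=p$ it is at least $h$, by the first case. By \eqref{eq:layer},
\[
G(p,\theta_0)=\frac hp+\int_h^{h_0}\frac{dv}{\theta_-(v)}-\frac{h_0}{\theta_0},
\]
so its value at $b=0$ is $h+p(z-z_-(h))/a\ge h$. This proves the claim.

Let $n=\min\{t,\lceil Th/c_0\rceil\}$. Each of $L_{t-n},\dots,L_{t-1}$ contributes at most $Ce^{-Th}$ to $\Prob(X_t\ge z)$. The same is true of $A_{t-n,t}$, by the bound for $A_{0,t}$ if $n=t$ and by Lemma \ref{lem:long} otherwise. Summing gives \eqref{eq:ld}.
\end{proof}

\begin{proof}[Proof of the limit]
The bound \eqref{eq:ld} applies to $X^\circ$, with $B=w$. Fix $z\in(0,F)$ and $h\in(R(z),h_0)$, so that $z<\bar z(h)$. It suffices to show that
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}t^{-1}\log\Prob(X^\circ_t\ge z)\ge-h .
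\end{equation}
The argument uses only that $W$ has a finite negative mean and an exponential moment, and that $\Prob(W>0)>0$.

We first reduce to the case where $\Lambda$ is finite on $[0,\infty)$. Replacing $W$ by $\min\{W,N\}$, for $N\ge1$, lowers $X^\circ$ pathwise. The corresponding functions $\Lambda_N$ increase to $\Lambda$ on $[0,\infty)$, so the compact intervals $\{\Lambda_N\le-v\}$ decrease to $\{\Lambda\le-v\}$. Their endpoints converge if $v\le h_0$, and they are eventually empty if $v>h_0$. By bounded convergence, the numbers $z_\pm(h)$ for $\Lambda_N$ converge to those for $\Lambda$. Thus $z<\bar z(h)$ persists for large $N$. We may therefore assume that $\Lambda$ is smooth on $(0,\infty)$, with $\Lambda(\ts)=0$, $\Lambda'(\theta_0)=0$ and $\Lambda(\theta_\pm(v))=-v$.

Let $\rho\in(0,1)$ and let $\vartheta:[\rho,1]\to[\theta_-(h),\ts]$ be nonincreasing. Define
\[
\psi(r)=a\int_\rho^r\Lambda'(\vartheta(v))\frac{dv}v,\qquad
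\mathcal I=\int_\rho^1\big(\vartheta\Lambda'(\vartheta)-\Lambda(\vartheta)\big)\,dr .
\]
Let $s$ be the first index with $r_s\ge\rho$, and tilt $W_k$ exponentially by $\vartheta(r_k)$ for $s\le k<t$. Under the tilted law the $W_k$ are independent with bounded variances, and $\sum_{k=s}^{t-1}\alpha_k^2=O(1/T)$. By the inequalities of Kolmogorov and Chebyshev, $\max_j|S_{s,j}-\psi(r_j)|\to0$ and $T^{-1}$ times the log-likelihood ratio tends to $\mathcal I$, both in tilted probability. Together with \eqref{eq:path}, this shows that
\begin{equation}\label{eq:cost}
z<\psi(1)-(\max\psi-F)_+\quad\Longrightarrow\quad\liminf_{t\to\infty}t^{-1}\log\Prob(X^\circ_t\ge z)\ge-\mathcal I .
\end{equation}
On an interval where $\vartheta(r)=p/r$, the integrand of $\mathcal I$ is the derivative of $-r\Lambda(p/r)$.

If $z<z_+(h)$, take $p=\theta_+(h)$, $\rho=p/\ts$ and $\vartheta(r)=p/r$. Then $\mathcal I=h$, the path $\psi$ is increasing, and $\psi(1)=a\int_p^{\ts}\Lambda'(\zeta)\zeta^{-1}d\zeta=z_+(h)$. Since $z<F$, \eqref{eq:cost} gives \eqref{eq:lower}.

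If $z<z_-(h)$, take $p=\theta_-(h)$ and $0<\epsilon<p/\theta_0$, and define $\rho$ by $a\Lambda'(\ts)\log(\epsilon/\rho)=F$. Let $\vartheta=\ts$ on $[\rho,\epsilon)$ and $\vartheta(r)=\min\{\theta_0,p/r\}$ on $[\epsilon,1]$. The path $\psi$ rises to $F$, stays there until $p/\theta_0$, and then decreases to
\[
\psi(1)=F+a\int_p^{\theta_0}\Lambda'(\zeta)\frac{d\zeta}\zeta=z_-(h).
\]
Its cost is $\mathcal I=O(\epsilon)+(p/\theta_0-\epsilon)h_0+(h-ph_0/\theta_0)=h+O(\epsilon)$. Letting $\epsilon\to0$ in \eqref{eq:cost} gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}c) and its optimality]
We have $TR(z)\ge J_1z/\alpha_t$. For $J<J_1$ and $x\ge0$ we have $(1+x)e^{-x}\le Ce^{-xJ/J_1}$. So \eqref{eq:ld} shows that $J$ is admissible. Conversely, if $X^\circ$ satisfies \eqref{eq:adm}, then the limit in Theorem \ref{thm:ld} gives $R(z)\ge Jz/a$ on $(0,F)$. As $R$ is continuous, $J\le J_1$.
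\end{proof}

\subsection{Proof of Theorem \ref{thm:unb}}

\begin{proof}
For a), apply Proposition \ref{prop:crit} with $s_0=0$, and bound $\Prob(X_t\ge z,\ A_{0,t})$ by Lemma \ref{lem:tilt} with $\eta=\ts/a$. Optimality follows from Lemma \ref{lem:ref}, exactly as in Theorem \ref{thm:main}.

Now let $\gamma>0$. For $J>0$ put $g(r)=\Lambda(Jr^{-\gamma})$. A change of variable gives
\[
\int_0^1g(r)\,dr=\gamma^{-1}J^{1/\gamma}\Phi(J).
\]
Suppose that $\Phi(1)<\infty$. Then $\Lambda$ is finite on $[0,\infty)$, and $\gamma<1$ because $\Lambda$ grows at least linearly. The function $\Phi$ is positive on $[\ts,\infty)$ and strictly increasing on $(0,\ts]$, and $\Phi(0+)=-\infty$ by \eqref{eq:chord}. So it has a unique zero $J_\infty\in(0,\ts)$.

Let $J<J_\infty$. The function $g$ is first positive and then negative, with $g(1)<0$ and $\int_0^1g<0$. Hence $\int_r^1g<0$ for all $r\in[0,1)$, and by continuity $\int_r^1g\le-c(1-r)$. Define
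\[
\omega(r)=J\max\{B,X_0/\alpha_0\}\,r^{-\gamma}+g(r)_+ .
\]
This function is nonincreasing and integrable, so $\omega(r)=o(1/r)$ as $r\to0$. The total variation of $g$ on $[r,1]$ is at most $g(r)_++2h_0$. Lemma \ref{lem:tilt} with $\eta=J/\alpha_t$ and \eqref{eq:riemann} now give
\[
\E e^{JX_t/\alpha_t}\le C\sum_{s=0}^te^{\omega(r_s)-c(t-s)} .
\]
If $r_s\ge1/2$, then $\omega(r_s)$ is bounded. If $r_s<1/2$, then $t-s>T/2$ and $\omega(r_s)\le\omega(u/T)=o(T)$. The sum is therefore bounded in $t$, and $J$ is admissible.

For the converse, let $\Phi(J)\in(0,\infty]$. This covers all $J>J_\infty$ when $\Phi(1)<\infty$, and all $J>0$ otherwise. Since $X^\circ_t\ge S_{0,t}$, and $\Lambda$ is lower semicontinuous and bounded below, Fatou's lemma gives
\[
\liminf_{t\to\infty}\frac1T\log\E e^{JX^\circ_t/\alpha_t}\ge\liminf_{t\to\infty}\frac1T\sum_{k=0}^{t-1}g(r_k)\ge\int_0^1g(r)\,dr>0 .
\]
An admissible exponent larger than $J$ would make these expectations bounded, so there is none.
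\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}

We use a theorem of Kiefer and Wolfowitz \cite{KW}; see also \cite[Theorem X.2.1]{Asmussen}. If a random walk has independent, identically distributed steps $\Delta$ with finite negative mean, then its supremum has a finite $m$th moment if and only if $\E\Delta_+^{m+1}<\infty$.

\begin{proof}
If $\E Y^{m+1}=\infty$, then $\E W_+^{m+1}=\infty$, so $\E M^m=\infty$. Lemma \ref{lem:ref} and Fatou's lemma give $\E(X_t^\circ/\alpha_t)^m\to\infty$.

Now let $\E Y^{m+1}<\infty$. Put $Z=2\varepsilon Y$, where $\varepsilon$ is an independent uniform sign. Suppose that $|\xi|$ is dominated by $Y$, and let $\xi'$ be an independent copy of $\xi$. For convex $g$, the usual symmetrization gives
\[
\E g(\xi-\E\xi)\le\E g(\varepsilon(\xi-\xi'))\le\E g(2\varepsilon|\xi|)\le\E g(Z).
\]
Let $B'=B+\E Y+\mu$. On both $A_k$ and $A_k^c$ we have $\E[X_{k+1}\mid\mathcal F_k]\le\max\{X_k,\alpha_kB'\}-\alpha_k\mu$. So, for nondecreasing convex $g$,
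\[
\E[g(X_{k+1})\mid\mathcal F_k]\le\E g\big(\max\{x,\alpha_kB'\}+\alpha_k(Z-\mu)\big)\Big|_{x=X_k}.
\]
The right side is again nondecreasing and convex in $x$. Take $s_0$ from \eqref{eq:window} with $\ell=2F/\mu$. By backward induction, $\E X_t^m\le\E(\bar X_t)_+^m$, where
\[
\bar X_{s_0}=F,\qquad\bar X_{k+1}=\max\{\bar X_k,\alpha_kB'\}+\alpha_k(Z_k-\mu),
\]
and the $Z_k$ are independent copies of $Z$. Expand this recursion and use half of the drift to cancel $F$. With $\lambda_k=\alpha_k/\alpha_{s_0}\in[\delta/2,1]$, we obtain
\[
\frac{\bar X_t}{\alpha_{s_0}}\le B'+\max_{s_0\le s\le t}\sum_{k=s}^{t-1}\Big(\lambda_kZ_k-\frac{\delta\mu}4\Big).
\]
The $m$th moment of the right side is convex and even in each $\lambda_k$. It is therefore at most its value at $\lambda_k\equiv1$, which is bounded uniformly in $t$ by the Kiefer--Wolfowitz theorem. Since $\alpha_{s_0}\le2\alpha_t/\delta$, the claim follows for large $t$. For the other $t$ we use $X_t\le F$.
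\end{proof}

\subsection{Proof of Theorem \ref{thm:psgd}}

We expand the distance to first order, as in \cite{LWY}. As in \cite{LTX}, only the noise in the current direction then enters the leading term.

\begin{proof}
Projection is nonexpansive, so $X_{t+1}\le\|\bm x_t-\bm x_t^\star-\alpha_t\bm c_t\|$. Hence $\xi_t\le\|\bm c_t\|$. On $A_t$, with $\bm e_t=(\bm x_t-\bm x_t^\star)/X_t$, we also get $\xi_t\le-\bm c_t^\top\bm e_t+\|\bm c_t\|^2/(2B)$. By the mean value theorem, on $A_t$,
\[
e^{\theta\xi_t}\le e^{-\theta\bm c_t^\top\bm e_t}+\frac{\theta}{2B}\|\bm c_t\|^2e^{\theta\|\bm c_t\|}\qquad(\theta\ge0).
\]
By \eqref{D2}, each conditional exponential moment of $\|\bm c_t\|$ is uniformly bounded. Fix $\rho\in(1/2,1)$. For large $B$, conditions \eqref{D1} and \eqref{D2} give, on $A_t$ and for $0\le\theta\le2\kappa/\sigma^2$,
\[
\E[e^{\theta\xi_t}\mid\mathcal F_t]\le e^{-\kappa\theta+\sigma^2\theta^2/2}+C\theta/B\le e^{\Lambda_\rho(\theta)},\qquad\Lambda_\rho(\theta):=-\rho\kappa\theta+\sigma^2\theta^2/2 .
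\]
Thus \eqref{eq:H} holds with $\Lambda_\rho$ and some $D$, for $\theta$ up to the positive root $2\rho\kappa/\sigma^2$ of $\Lambda_\rho$. The proofs of Lemma \ref{lem:long} and of \eqref{eq:ld} use nothing more.

For $\gamma<1$, repeat the proof of \eqref{eq:master}, replacing Proposition \ref{prop:crit} by Lemma \ref{lem:tilt} with $\eta=2\rho\kappa/(\sigma^2\alpha_{s_0})$, summed over $s$. This costs a factor $n=O(y)$, so \eqref{eq:adm} holds for every $J<2\rho\kappa/\sigma^2$. Let $\rho\uparrow1$.

For $\gamma=1$, we obtain every $J$ below the value of $J_1$ for $\Lambda_\rho$. Since $\Lambda_\rho(\theta)=\rho^2\Lambda_1(\theta/\rho)$, the corresponding function in \eqref{eq:zpm} satisfies
\[
\bar z_\rho(\rho^2h)=\max\{\rho z_+(h),\ F-\rho(F-z_-(h))\}.
\]
The second entry is negative for small $h$, uniformly in $\rho$. So $\bar z_\rho(\rho^2h)/h\to\bar z(h)/h$ uniformly as $\rho\uparrow1$. Because $1/J_1=\sup_h\min\{F,\bar z(h)\}/(ah)$, the exponents converge to $J_1$.

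For optimality, take $l(x)=\kappa x$ on $[0,F]$ with $N(0,\sigma^2)$ noise. This is the recursion \eqref{eq:ref} with $W\sim N(-\kappa,\sigma^2)$. Lemma \ref{lem:ref} and the proof of \eqref{eq:lower} apply to it, and they exclude larger exponents as before.
\end{proof}

\section{Examples}\label{sec:examples}

The constants listed in \cite{LWY} show that the exponent obtained there is at most $4^{-\gamma}\mu/(2\,\E Y^2)$.

\smallskip
\noindent\textbf{Bounded Increments.}
If $Y\equiv1$, then $W=\pm1$ and
\[
\ts=\log\frac{1+\mu}{1-\mu},\qquad\theta_0=\frac{\ts}2,\qquad h_0=-\frac12\log(1-\mu^2).
\]
For $\gamma<1$, the optimal exponent exceeds that of \cite{LWY} by a factor of more than $4^{1+\gamma}$, and this factor is unbounded as $\mu\uparrow1$. For $\gamma=1$, the learning rate of Remark \ref{rem:tuning} gives $J_1=\ts/2$.

\smallskip
\noindent\textbf{Gaussian Gradient Noise.}
Consider PSGD in dimension $d$ with noise $N(0,\sigma^2I_d)$. The proof in \cite{LWY} uses a variable $Y$ that dominates $\|\bm c_t\|$, so $\E Y^2\ge d\sigma^2$ and the resulting exponent is $O(\kappa/(d\sigma^2))$. Theorem \ref{thm:psgd} removes the factor $d$ and identifies the constant.

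\section{Conclusions}

We have found the best concentration exponent for stochastic approximation with non-vanishing drift, on bounded and on unbounded domains, and the exact moment condition for an error of order $\alpha_t$. In each case the worst behavior is already shown by projected gradient descent in one dimension.

We have not decided whether the endpoints $J_1$ and $J_\infty$ are themselves admissible, and we have not optimized the constant $I$. Our upper bounds hold for every $B>0$, while the converse statements assume $B\ge w$.

\end{document}
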